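# Tree-Sparse Projection with a Few Extra Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery algorithms for tree-sparse signals repeatedly look for the heaviest rooted subtree with $k$ nodes in a perfect binary tree with $n$ nodes. The known nearly linear-time algorithms for this projection all give up some weight. We ask how many additional nodes are needed in order to give up none. An *$s$-slack projection* is a rooted subtree that has at most $k+s$ nodes and is at least as heavy as every rooted subtree with $k$ nodes.

We show that slack $\lfloor\log_2 n\rfloor$ is achievable in $O(n)$ time. Our main algorithm handles every slack $s$ by a reduction to $(\max,+)$-convolutions of length about $n/2^s$. It runs in time $\widetilde O(n+n^2/4^s)$ even with naive convolution, so $\frac12\log_2 n$ extra nodes suffice for nearly linear time. Conversely, an $O(n^\tau)$-time algorithm with slack $o(\log n)$ would solve the decision version of $(\max,+)$-convolution in time $n^{\tau+o(1)}$. Unless that problem has an almost linear-time algorithm, the slack needed for nearly linear-time projection is therefore $\Theta(\log n)$.

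**Keywords:** Model-based compressive sensing, tree-sparsity, model-projection, resource augmentation, fine-grained complexity.

## 1 Introduction

The large wavelet coefficients of a piecewise smooth signal tend to form a subtree containing the root of the wavelet tree. Model-based compressive sensing uses this structure to recover signals with $k$ such coefficients from $O(k)$ measurements [BCDH10]. Each iteration of the recovery algorithm solves a *model-projection* problem: given nonnegative node weights, find the heaviest rooted subtree with $k$ nodes. Dynamic programming does this in $O(nk)$ time [CT13].

Hegde, Indyk, and Schmidt [HIS14] reached nearly linear time by relaxing the problem in two ways:

1. The output may have $O(k)$ nodes instead of $k$.
2. The weight it captures (the *head*) or misses (the *tail*) may be a constant factor from optimal.

Later work removed the first relaxation and kept the second, with factors $1\pm\varepsilon$ [BIS17, HJLW17, MWW19]. We consider the opposite choice. *If no weight may be lost, how many extra nodes does a fast algorithm need?*

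This choice suits compressive sensing. A few extra nodes barely change the number of measurements. In return, a single output is a head and a tail approximation with factor exactly 1, and the standard analysis for exact projections applies.

**Our contributions** We prove three results for perfect binary trees. All logarithms are base 2.

1. Slack $\lfloor\log n\rfloor$ is achievable in $O(n)$ time (Theorem 1).
2. If $(\max,+)$-convolution of length $m$ takes time $\widetilde O(m^\mu)$, then slack $s$ is achievable in time $\widetilde O(n+(n/2^s)^\mu)$ (Theorem 2). In other words, *each extra node halves the length of the convolutions*. Slack $\lceil\frac12\log n\rceil$ gives nearly linear time for arbitrary real weights.
3. The decision version of $(\max,+)$-convolution of length $m$ reduces to one $s$-slack projection on a perfect binary tree with $m\cdot 2^{O(s+\sqrt{(s+1)\log m})}$ nodes (Theorem 3). To our knowledge, hardness on perfect trees is new even for $s=0$.

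To compare the last two results, let $\tau(\sigma)$ be the time exponent of projection with slack $\lfloor\sigma\log n\rfloor$, and let $\alpha$ be the exponent of the decision version of convolution. Then
$$(1-4\sqrt\sigma)\,\alpha\;\le\;\tau(\sigma)\;\le\;\max\{1,\,(1-\sigma)\mu\}. \tag{1}$$
Convolution is now known to be truly subquadratic [AV26], and (1) makes no assumption to the contrary. The weaker hypothesis $\alpha>1$ already places the threshold for nearly linear time at $\Theta(\log n)$. We do not determine the constant in this threshold.

| Paper | Support size | Head and tail factors | Projection time |
|---|---|---|---|
| [CT13] | $k$ | $1$ | $O(nk)$ |
| [CMWW19] | $k$ | $1$ | $\widetilde O(n^\mu)$ |
| [HIS14] | $O(k)$ | constants | $O(n\log n+k\log^2n)$ |
| [MWW19] | $k$ | $1\pm\varepsilon$ | $\widetilde O(n/\varepsilon)$ |
| [HJLW17] | $k$ | $1\pm\varepsilon$, fixed $\varepsilon$ | $O(n)$ |
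| Theorem 1 | $k+\lfloor\log n\rfloor$ | $1$ | $O(n)$ |
| Theorem 2 | $k+s$ | $1$ | $\widetilde O(n+(n/2^s)^\mu)$ |

**Table 1.** Projection algorithms for perfect binary trees with polynomially bounded integer weights. The linear-time tail algorithm of [HJLW17] assumes $k\le n^{1-\Omega(1)}$.

**Our techniques** All three results start from the Lagrangian relaxation whose Pareto curve is studied in [HIS14].

1. A mixture of two neighboring solutions on the Pareto curve can be rounded by paying for a single path. We find the two solutions without constructing the curve.
2. With smaller slack, we can afford a path only in the bottom $s$ levels. This still lets us trim a solution slightly. Hence the weights of near-optimal Lagrangian solutions can be grouped into $\widetilde O(n/2^s)$ intervals, whose endpoints need no slack and whose interior points need slack about $s$. A point in a sum of two intervals can always be written using an endpoint of one of them. As a result, the slack is paid only once in the whole tree.
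3. For the lower bound, we build gadgets whose weights are essentially multiples of $2^{s+1}-1$. Each extra node lets a solution subtract one power of two. No positive multiple of $2^{s+1}-1$ is a sum of $s$ or fewer powers of two, so the extra nodes are useless.

**Related work** Exact projection on *arbitrary* trees is subquadratically equivalent to $(\max,+)$-convolution [BIS17, CMWW19]. The hard instances of [BIS17] store sequences along long paths, which do not fit into a perfect tree of polynomial size.

Theorem 1 adapts two known ideas. Linhares and Swamy [LS17] round the tree knapsack LP within its budget and lose at most the profit of one path. We pay for the path in size instead. Our search for the Lagrange multiplier uses the contraction scheme that Carlson and Eppstein [CE06] developed for maximum-mean subtrees.

Theorem 2 borrows from approximate Subset Sum. Enclosing each sum between two attainable sums, so that errors do not accumulate, goes back to Kellerer et al. [KMPS03]. Bringmann and Nakos [BN21] compute such enclosures by convolution, and Lemma 6 is a version of their method. The new step is to show that the enclosed points can be attained with no loss of weight and only $s$ extra nodes (Lemma 5).

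## 2 Preliminaries

**Tree-sparsity** Let $T$ be a perfect binary tree with $h$ levels, $n=2^h-1$ nodes, and root $1$. A signal $x\in\mathbb R^n$ defines weights $w_v=|x_v|^p\ge0$, and $w(\Omega)=\sum_{v\in\Omega}w_v$. A set of nodes in a rooted forest is *closed* if it contains all ancestors of its members. We write $T_v$ for the tree consisting of $v$ and its descendants, and $\mathbb T_v$ for the family of closed subsets of $T_v$, including the empty set. The *density* of a nonempty set $C$ is $w(C)/|C|$.

**Projections with slack** For $1\le k\le n$, let $\mathrm{OPT}_k=\max\{w(\Omega):\Omega\in\mathbb T_1,\ |\Omega|\le k\}$. For an integer $s\ge0$, an *$s$-slack projection* is a set $\Omega\in\mathbb T_1$ with
$$|\Omega|\le k+s\qquad\text{and}\qquad w(\Omega)\ge \mathrm{OPT}_k .$$

**The Lagrangian relaxation** Let $b(\lambda)=\max_{\Omega\in\mathbb T_1}\big(w(\Omega)-\lambda|\Omega|\big)$. The objective is additive over nodes, so unions and intersections of maximizers are maximizers. Hence there is a smallest maximizer $L_\lambda$ and a largest maximizer $U_\lambda$. We call $\lambda\ge0$ *critical* for a real budget $\kappa\in[0,n]$ if $|L_\lambda|\le\kappa\le|U_\lambda|$.

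The convex piecewise linear function $b(\lambda)+\lambda\kappa$ has left derivative $\kappa-|U_\lambda|$ and right derivative $\kappa-|L_\lambda|$. It attains its minimum on $[0,\infty)$, and since $U_0=T$, every minimizer is critical.

**Convolutions** The $(\max,+)$-convolution of sequences $a,a'$ of length $m$ has entries $\max_{i+j=l}(a_i+a'_j)$. Its decision version, MaxConv UpperBound, takes a third sequence $c$ and asks whether $a_i+a'_j\le c_{i+j}$ whenever $i+j<m$. Entries are integers of magnitude $m^{O(1)}$.

Let $\mu\in(1,2]$ be any constant such that convolution takes time $\widetilde O(m^\mu)$. By [AV26], some $\mu<2$ qualifies. Let $\alpha$ be the infimum of the time exponents of MaxConv UpperBound. A time bound $t(m)$ for the decision version gives time $\widetilde O(m\,t(\sqrt m))$ for convolution [BIS17, CMWW19]. Thus $\alpha=1$ would give convolution in time $m^{3/2+o(1)}$, far below the known bounds.

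Theorem 1, and Theorem 2 with $\mu=2$, hold for real weights with unit-cost arithmetic. For $\mu<2$ and in the definition of $\tau(\sigma)$, weights are integers of magnitude $n^{O(1)}$.

## 3 Linear-time projection with logarithmic slack

The results of this section hold for arbitrary rooted trees. We first show that any fraction of a forest's weight can be collected with the same fraction of its nodes, plus one path.

**Lemma 1.** *Let $F$ be a forest with nonnegative weights and at most $r$ levels, and let $\theta\in[0,1]$. In linear time we can find a closed set $F'\subseteq F$ with*
$$w(F')\ge\theta\, w(F)\qquad\text{and}\qquad|F'|\le\theta|F|+r .$$
*The second inequality is strict if $r\ge1$.*

*Proof.* We use induction on $r$. If $F$ is empty or $\theta=0$, take $F'=\emptyset$. Otherwise list the trees $F_1,F_2,\dots$ of $F$, starting with those whose density is at least that of $F$. Write
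$$\theta|F|=|F_1|+\dots+|F_{i-1}|+\theta'|F_i|,\qquad 0<\theta'\le1 .$$
As a function of $\theta$, the quantity $w(F_1)+\dots+w(F_{i-1})+\theta'w(F_i)-\theta w(F)$ is first nondecreasing and then nonincreasing. It vanishes at $0$ and at $1$, so it is nonnegative.

Let $F'$ consist of $F_1,\dots,F_{i-1}$, the root of $F_i$, and the set obtained by induction from the rest of $F_i$ with fraction $\theta'$. It has weight at least $\theta'w(F_i)$ inside $F_i$, so $w(F')\ge\theta w(F)$. Its size is at most
$$\theta|F|-\theta'|F_i|+1+\theta'(|F_i|-1)+(r-1)=\theta|F|+r-\theta'.$$
Once all subtree sizes and weights are known, each node is examined $O(1)$ times. □

The next lemma is proved in Appendix A.

**Lemma 2.** *Given a tree with $n$ nodes and $\kappa\in[0,n]$, we can find $L_\lambda$ and $U_\lambda$ for some critical $\lambda$ in $O(n)$ time.*

**Theorem 1.** *Given a tree with $n$ nodes and $r$ levels, and $\kappa\in[0,n]$, we can find in $O(n)$ time a closed set $\Omega$ with $|\Omega|<\kappa+r$ such that*
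$$w(\Omega)\ge(1-\theta)w(\Omega_1)+\theta w(\Omega_2)$$
*for all closed $\Omega_1,\Omega_2$ and $\theta\in[0,1]$ with $(1-\theta)|\Omega_1|+\theta|\Omega_2|\le\kappa$. In particular, a $\lfloor\log n\rfloor$-slack projection on a perfect binary tree takes $O(n)$ time.*

*Proof.* Let $L\subseteq U$ be the sets from Lemma 2, and write $\kappa=(1-\theta_0)|L|+\theta_0|U|$ with $\theta_0\in[0,1]$. Apply Lemma 1 to the forest $U\setminus L$ with fraction $\theta_0$, and let $\Omega=L\cup F'$. Then $\Omega$ is closed, $|\Omega|<\kappa+r$, and
$$w(\Omega)\ge(1-\theta_0)w(L)+\theta_0w(U)=b(\lambda)+\lambda\kappa .$$
The claim follows from $w(\Omega_i)\le b(\lambda)+\lambda|\Omega_i|$ and $\lambda\ge0$. For the last statement, take $\kappa=k$ and note that $h-1=\lfloor\log n\rfloor$. □

## 4 Projection with arbitrary slack

We now prove our main algorithmic result.

**Theorem 2.** *For all $k$ and $s\ge0$, an $s$-slack projection on a perfect binary tree can be computed in time $\widetilde O(n+(n/2^s)^\mu)$.*

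By Theorem 1 we may assume $s<h$. We call $v$ a *lower* node if $T_v$ has at most $s$ levels, and an *upper* node otherwise. Let $t_v$ be the number of upper nodes in $T_v$. Then $t_1\le n/2^s$.

### 4.1 The loss of a support

Apply Lemma 2 with $\kappa=k$ to obtain $L\subseteq U$. If $L=U$ or $\lambda=0$, then $L$ is an exact projection and we return it. Otherwise $\lambda=w(U\setminus L)/|U\setminus L|>0$. We divide all weights by this number, so from now on $\lambda=1$.

For a node $v$ and $\Omega\in\mathbb T_v$, define
$$b_v=\max_{\Omega'\in\mathbb T_v}\big(w(\Omega')-|\Omega'|\big),\qquad \operatorname{loss}_v(\Omega)=b_v-w(\Omega)+|\Omega|\ \ge 0 .$$
Let $v_1,v_2$ be the children of $v$. We regard each leaf as having two empty subtrees, for which $b=0$. Then $b_v=\max\{0,\ w_v-1+b_{v_1}+b_{v_2}\}$, so the number
$$\pi_v=b_v-(w_v-1+b_{v_1}+b_{v_2})$$
is nonnegative. For $\Omega_i\in\mathbb T_{v_i}$ we have
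$$\operatorname{loss}_v(\emptyset)=b_v,\qquad \operatorname{loss}_v(\{v\}\cup\Omega_1\cup\Omega_2)=\pi_v+\operatorname{loss}_{v_1}(\Omega_1)+\operatorname{loss}_{v_2}(\Omega_2). \tag{2}$$

Fix $\Omega^*\in\mathbb T_1$ with exactly $k$ nodes and weight $\mathrm{OPT}_k$.

**Lemma 3.** $\operatorname{loss}_1(\Omega^*)\le h$.

*Proof.* We must show $\mathrm{OPT}_k\ge b_1+k-h$. If $k-h\le|L|$, this follows from $\mathrm{OPT}_k\ge w(L)=b_1+|L|$. Otherwise $k-h$ lies between $|L|$ and $|U|$. Theorem 1 with $\kappa=k-h$, $\Omega_1=L$, and $\Omega_2=U$ then gives a closed set with fewer than $k$ nodes and weight at least $b_1+k-h$. □

So only small losses matter. We record them on the grid
$$G=\Big\{\frac{a\,2^j}{16n}\ :\ a,j\in\mathbb Z_{\ge0},\ a\le16h^2\Big\}\cap[0,h+1],$$
which has $O(h^3)$ elements. Weights are never rounded.

### 4.2 Tables of intervals

Let $X\subset\mathbb R$ be a finite union of bounded closed intervals. Its *endpoints* are the endpoints of its connected components, and its *gaps* are the bounded components of its complement. For $0<\varepsilon\le1$, let $\operatorname{fill}_\varepsilon(X)$ be the union of all intervals $[y^-,y^+]$ with $y^-,y^+\in X$ and
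$$0\le y^+-y^-\le\varepsilon\max\{1,\ y^+-\min X\}. \tag{3}$$
Inequality (3) survives raising $y^-$ or lowering $y^+$ within the interval. Therefore $\operatorname{fill}_\varepsilon(X)$ consists of $X$ and exactly those gaps $(y^-,y^+)$ that satisfy (3).

For each node $v$ and each $g\in G$, we define a set $X_v(g)$ of weights. For an empty subtree, $X(g)=\{0\}$. For a node $v$, let
$$Y_v(g)=\bigcup_{\substack{g_1,g_2\in G\\ \pi_v+g_1+g_2\le g}}\big(w_v+X_{v_1}(g_1)+X_{v_2}(g_2)\big),$$
with the point $0$ added if $b_v\le g$. Put $\varepsilon_v=\frac1{2(t_v+h+1)}$ and
$$X_v(g)=\begin{cases}\text{the convex hull of }Y_v(g)&\text{if $v$ is a lower node,}\\ \operatorname{fill}_{\varepsilon_v}(Y_v(g))&\text{if $v$ is an upper node.}\end{cases} \tag{4}$$

We first show that these tables contain the optimum.

**Lemma 4.** *There is a $g\in G$ with $g\le\operatorname{loss}_1(\Omega^*)+\frac13$ and $\mathrm{OPT}_k\in X_1(g)$.*

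*Proof.* Ignore the cap $h+1$ in the definition of $G$ for a moment, and let $\eta=1/(8h^2)$. Rounding a number $\xi\ge0$ up to the grid gives at most $(1+\eta)\xi+\frac1{16n}$.

Evaluate the loss of $\Omega^*$ by the recursion (2), rounding up to the grid at each node visited. Let $g_v$ be the value obtained at $v$. If $T_v$ has $r$ levels, induction gives
$$g_v\le(1+\eta)^r\Big(\operatorname{loss}_v(\Omega^*\cap T_v)+\frac{|T_v|}{16n}\Big).$$
Since $(1+\eta)^h\le1+\frac1{4h}$, Lemma 3 shows that the value at the root is at most
$$\operatorname{loss}_1(\Omega^*)+\tfrac14+\tfrac1{16}+\tfrac1{64}<\operatorname{loss}_1(\Omega^*)+\tfrac13 .$$
No $g_v$ exceeds the value at the root, so all of them lie in $G$. A second induction, using $Y_v(g)\subseteq X_v(g)$, gives $w(\Omega^*\cap T_v)\in X_v(g_v)$. □

Next we show that each table entry corresponds to a support. A set $\Omega\in\mathbb T_v$ is an *exact witness* for $y$ at $(v,g)$ if
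$$w(\Omega)=y\qquad\text{and}\qquad|\Omega|\le y-b_v+g .$$
Equivalently, it has weight $y$ and loss at most $g$. It is a *relaxed witness* if
$$w(\Omega)\ge y\qquad\text{and}\qquad|\Omega|\le y-b_v+g+s+\tfrac12 .$$

**Lemma 5.** *Every endpoint of $Y_v(g)$ or $X_v(g)$ has an exact witness at $(v,g)$. Every point of $X_v(g)$ has a relaxed witness at $(v,g)$.*

*Proof.* We use induction over the tree, starting from the empty subtrees. Write $Y=Y_v(g)$. If $b_v\le g$, the empty set is an exact witness for the added point $0$.

*Endpoints.* Any other endpoint of $Y$ has the form $w_v+y_1+y_2$, where $y_i$ is an endpoint of $X_{v_i}(g_i)$ and $\pi_v+g_1+g_2\le g$. Join the two exact witnesses under $v$. By (2), the result is an exact witness. Since $X_v(g)$ arises from $Y$ by adding entire gaps, its endpoints are endpoints of $Y$.

*Points of $Y$.* For any two intervals,
$$[a,a']+[c,c']=\big(a+[c,c']\big)\cup\big([a,a']+c'\big).$$
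Hence every remaining $y\in Y$ has the form $w_v+y_1+y_2$ with $y_i\in X_{v_i}(g_i)$, where at least one $y_i$ is an endpoint. Join an exact witness for that summand and a relaxed witness for the other under $v$. The result has weight at least $y$ and size at most
$$1+\sum_{i=1,2}(y_i-b_{v_i}+g_i)+s+\tfrac12=y-b_v+(\pi_v+g_1+g_2)+s+\tfrac12 .$$

It remains to treat a point $y$ in a filled gap $(y^-,y^+)$ of $Y$. Let $\Omega^-$, $\Omega^+$, and $\Omega^0$ be exact witnesses for the endpoints $y^-$, $y^+$, and $\min Y$.

*Gaps at a lower node.* Write $y=(1-\theta)y^-+\theta y^+$, and let $\kappa=(1-\theta)|\Omega^-|+\theta|\Omega^+|$. Then $\kappa\le y-b_v+g$. The tree $T_v$ has at most $s$ levels, so Theorem 1 gives a set of weight at least $y$ and size less than $\kappa+s$.

*Gaps at an upper node.* If $y^+-y^-\le\varepsilon_v$, then $\Omega^+$ is already a relaxed witness for $y$. Otherwise (3) gives $y^+-y\le\varepsilon_v(y^+-\min Y)$, and we trim $\Omega^+$.

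Let $D=\Omega^+\setminus\Omega^0$. Then $w(D)\ge y^+-\min Y>0$, so
$$\theta:=\frac{y^+-y}{w(D)}\le\varepsilon_v .$$
The set $\Omega^0\cup D=\Omega^0\cup\Omega^+$ is closed and therefore has nonnegative loss. This gives
$$w(D)-|D|\le\operatorname{loss}_v(\Omega^0)\le g .$$
Let $F$ be the set of lower nodes in $D$. It is a forest with at most $s$ levels, and
$$|F|\ge|D|-t_v\ge w(D)-g-t_v .$$
Every node of $\Omega^+$ that descends from a node of $F$ also lies in $F$. Apply Lemma 1 to $F$ with fraction $1-\theta$, and let $\Omega=(\Omega^+\setminus F)\cup F'$. This set is closed, and
$$w(\Omega)\ge y^+-\theta w(F)\ge y^+-\theta w(D)=y .$$
Its size satisfies
$$\begin{aligned}|\Omega|&\le|\Omega^+|-\theta|F|+s\\&\le(y^+-b_v+g)-\theta\big(w(D)-g-t_v\big)+s\\&=y-b_v+g+s+\theta(g+t_v).\end{aligned}$$
Finally, $\theta(g+t_v)\le\varepsilon_v(h+1+t_v)=\frac12$. □

### 4.3 The algorithm

The sets $Y_v(g)$ can have many components, so we do not list them at upper nodes. The following lemma, proved in Appendix B, lets us compute $X_v(g)$ directly.

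**Lemma 6.** *Each set $X_v(g)$ has $\widetilde O(t_v+1)$ components. Given the tables of the children, all tables of $v$ can be computed with $\widetilde O(1)$ convolutions of length $O(t_v+h)$ and $\widetilde O(t_v+1)$ additional time.*

**Algorithm 1** (SlackProject) Projection with slack $s$

```
1: function SlackProject(w, k, s)
2:     Find L, U and a critical λ for k. If L = U or λ = 0, return L.
3:     Divide w by λ and compute all b_v and π_v.
4:     for each node v in bottom-up order and each g in G do
5:         Compute X_v(g) as defined in (4).
6:     Among all g in G and y in X_1(g) with y ≤ b_1 + k + 1/3 − g,
           choose a pair with the largest y.
7:     return a relaxed witness for y at (1, g).
```

*Proof of Theorem 2.* We have $\mathrm{OPT}_k=b_1+k-\operatorname{loss}_1(\Omega^*)$. By Lemma 4, the value $\mathrm{OPT}_k$ is therefore a candidate in line 6. By Lemma 5, the output has weight at least $y\ge\mathrm{OPT}_k$ and size at most $k+\frac13+s+\frac12$. Its size is an integer, so it is an $s$-slack projection.

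*Computing the tables.* The subtrees rooted on one level are disjoint, so $\sum_vt_v\le ht_1$ and $\sum_vt_v^\mu\le ht_1^\mu$. By Lemma 6, the tables take time $\widetilde O(n+t_1^\mu)$, provided that the assumed convolution algorithm applies to each instance.

This proviso needs attention only for $\mu<2$. In that case the entries can be scaled to integers of magnitude $n^{O(1)}$ (Appendix B). They are polynomial in the length of the convolution whenever $t_v\ge n^{1-1/\mu}$. At all other nodes we convolve naively. This costs $\widetilde O(n+t_1n^{1-1/\mu})$ in total, and $t_1n^{1-1/\mu}\le t_1^\mu+n$ by Young's inequality.

*Constructing the witness.* We follow the proof of Lemma 5 from the root downwards. Given $(v,g,y)$, run through all admissible pairs $(g_1,g_2)$ and all endpoints of either child's set. For each one, perform a binary search in the other child's set. Also check the point $0$. In time $\widetilde O(t_v+1)$, this finds the required decomposition of $y$ if $y\in Y_v(g)$. Otherwise it finds $y^-$, $y^+$, and $\min Y_v(g)$.

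An exact request creates at most one exact request per child. A relaxed request either passes one relaxed and one exact request to the children, or is resolved by at most three exact requests and one use of Lemma 1 or Theorem 1. Thus each node receives $O(1)$ requests, and line 7 takes $\widetilde O(n)$ time. □

## 5 Hardness of projection with sublogarithmic slack

Let $m\ge2$, and let $f_1,f_2,f_3:\{0,\dots,m-1\}\to\mathbb Z$ be bounded in magnitude by an integer $V\ge1$. Define
$$M=\max\{f_1(i_1)+f_2(i_2)+f_3(i_3)\ :\ i_1+i_2+i_3=m-1\}.$$
MaxConv UpperBound asks whether $M\le0$ for $f_1=a$, $f_2=a'$, and $f_3(i)=-c_{m-1-i}$.

**Theorem 3.** *Let $s\ge0$, $\ell\ge1$, and $h$ be integers with*
$$h\ge(1+1/\ell)\log m+(\ell+2)(s+7).$$
*In time $O(2^h)$ we can construct a budget $k$ and nonnegative integer weights, at most $2^{O(h)}V$, on the perfect binary tree with $h$ levels, such that every $s$-slack projection has weight $C+M$ for a known number $C$.*

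Choosing $\ell=\big\lceil\sqrt{(\log m)/(s+7)}\,\big\rceil$ gives the size stated in the introduction. The proof has two steps. We first encode $M$ as a knapsack problem on a shallow tree of *items*. We then replace each item by a gadget that gains nothing from slack.

### 5.1 A shallow tree of items

Let $\beta=\lceil(\log m)/\ell\rceil$ and $B=2^\beta$, so that $B^\ell\ge m$. The items form a tree with layers $\ell,\ell-1,\dots,0$. The root is in layer $\ell$ and has $B$ children of each *color* $r\in\{1,2,3\}$. Every other item outside layer 0 has $B$ children of its own color.

Siblings of the same color carry the *digits* $0,\dots,B-1$, and the root carries the digit $0$. A leaf has *index* $\sum_j\delta_jB^j$, where $\delta_j$ is the digit in layer $j$ on its path from the root.

An item in layer $j$ with digit $\delta$ has *size*
$$z=30(B+\delta B^j),$$
increased by $15$, $10$, or $6$ if it is a leaf of color $1$, $2$, or $3$, respectively. In all cases $30B\le z<64B^{j+1}$. The *value* of the item is
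$$u=8V(z-1)+f\ \ge0,$$
where $f=f_r(i)$ for a leaf of color $r$ and index $i<m$, and $f=0$ otherwise. Let
$$K=30\big((3\ell+1)B+m-1\big)+31 .$$

**Lemma 7.** *The largest value of a closed set of items with total size exactly $K$ is $u^*=8V(K-3\ell-1)+M$.*

*Proof.* Let $I$ be such a set, with $n_r$ layer-0 items of color $r$. Then $15n_1+10n_2+6n_3\equiv1\pmod{30}$. Reducing modulo 2, 3, and 5 shows that every $n_r$ is nonzero. So $I$ contains a full path of each color, and $|I|=3\ell+1+e$ for some $e\ge0$.

If $e=0$, then $I$ consists of three such paths. Three paths have total size $K$ exactly when their indices satisfy $i_1+i_2+i_3=m-1$. Their value is then $8V(K-3\ell-1)+\sum_rf_r(i_r)$, whose maximum is $u^*$.

If $e\ge1$, then $I$ has at most $3+e$ items in layer 0. Its value is at most
$$8V(K-3\ell-1)-8Ve+(3+e)V\le 8V(K-3\ell-1)-4V .$$
This is less than $u^*$ because $M\ge-3V$. □

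### 5.2 Gadgets that resist slack

Let $q=2^{s+1}-1$. We use a classical fact about binary digit sums.

**Lemma 8.** *No positive multiple of $q$ is a sum of at most $s$ terms from $\{1,2,4,\dots\}$, with repetitions allowed.*

*Proof.* Modulo $q$, exponents can be reduced modulo $s+1$, and two equal terms can be replaced by their sum. Repeating these steps leaves a nonempty set of at most $s$ distinct terms from $\{1,2,\dots,2^s\}$. Their sum lies strictly between $0$ and $q$. □

Consider an item of size $z$. Choose $a\in\{s+1,s+2\}$ so that $qz-a-1$ is even. Since $qz\ge30Bq\ge8B+s+3$, we can write
$$qz-a-1=2^{j_0}+2^{j_1}+\dots+2^{j_\nu},\qquad j_0=\beta+3,\quad j_1>\dots>j_\nu\ge1 .$$
The *gadget* of the item is built along a path, called its *spine*. From top to bottom, the spine has three parts:

- a *stem* of $a$ nodes;
- one node for each $i=0,\dots,\nu$, from which hangs a perfect binary *side tree* with $j_i$ levels;
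- a final node, the *tip*.

Each leaf of a side tree has *mass* 2, the tip has mass $a+1$, and all other nodes have mass 0. The gadget has exactly $qz$ nodes and total mass $qz$.

Side tree $0$ has $4B$ leaves. We attach the gadgets of the item's children below distinct leaves of this side tree. The result is a binary tree.

**Lemma 9.** *Let $\Omega$ be a closed set in this tree with mass at least $qK$ and at most $qK+s$ nodes. Then $\Omega$ has mass exactly $qK$, and the items whose tips lie in $\Omega$ form a closed set of total size $K$.*

*Proof.* Define the *waste* of a set as its number of nodes minus its mass. A spine node together with its entire side tree has waste 0. If $\Omega$ contains this spine node, then the missing part of the side tree is a disjoint union of maximal perfect subtrees, which we call *cuts*. A cut with $j$ levels has $2^j-1$ nodes and mass $2^j$. So each cut adds 1 to the waste and subtracts a power of two from the mass.

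The intersection of $\Omega$ with a gadget is therefore of one of three types:

1. It lies inside the stem. Its mass is 0 and its waste is nonnegative.
2. It extends beyond the stem but misses the tip. Its waste is at least $a>s$.
3. It contains the tip. Its waste is its number of cuts, and its mass is $qz$ minus one power of two per cut.

Let the mass of $\Omega$ be $qK+y$, where $y\ge0$ is an integer. The total waste is at most $s-y$. Hence type 2 does not occur, and there are at most $s-y$ cuts.

Let $I$ be the set of items of type 3. It is closed, because a gadget can be entered only by going beyond the stem of its parent. Counting mass gives
$$q\,\big(z(I)-K\big)=y+\sum_{\text{cuts}}(\text{mass of the cut}).$$
Writing $y$ as a sum of ones, the right side is a sum of at most $s$ powers of two. By Lemma 8 it is zero. Thus $y=0$ and $z(I)=K$. □

*Proof of Theorem 3.* We first bound the height. The path from the top of a gadget to the point where a child is attached has $a+1+j_0\le s+\beta+6$ nodes. Since $j_1>\dots>j_\nu\ge1$, the gadget itself has at most $a+2+\log(qz)$ levels. For an item in layer $j$, this is at most $2s+11+(j+1)\beta$. So its gadget ends within the first
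$$(\ell-j)(s+\beta+6)+2s+11+(j+1)\beta\;\le\;(\ell+1)\beta+(\ell+2)(s+6)$$
levels. As $\beta\le(\log m)/\ell+1$, this is at most $h$. We complete the tree to a perfect tree with $h$ levels by adding nodes of weight zero.

Let $N$ be one plus the total value of all items. Give each gadget node a weight of $N$ times its mass, and add the value of each item to the weight of its tip. Set $k=qK$. The gadgets of an optimal set in Lemma 7 have exactly $k$ nodes, so $\mathrm{OPT}_k\ge Nk+u^*$.

Let $\Omega$ be an $s$-slack projection, and discard its padding nodes. We have $w(\Omega)\ge Nk$, and the item values contribute less than $N$. Hence the mass of $\Omega$ is at least $k$. Lemmas 9 and 7 now give $w(\Omega)\le Nk+u^*$. Therefore
$$w(\Omega)=Nk+8V(K-3\ell-1)+M .$$
The bounds on the weights and on the construction time are immediate. □

**Corollary 1.** *Inequality (1) holds for all $\sigma\in[0,1]$. In particular, any algorithm with slack $o(\log n)$ has time exponent at least $\alpha$.*

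*Proof.* The upper bound is Theorem 2. The lower bound is trivial for $\sigma\ge\frac1{16}$. For $0<\sigma<\frac1{16}$, let $\ell=\lfloor\sigma^{-1/2}\rfloor$. Then $(\ell+2)\sigma\le3\sqrt\sigma<1$ and $\frac1{\ell+1}\le\sqrt\sigma$. Choose the least integer $h$ with
$$h\big(1-(\ell+2)\sigma\big)\ge(1+1/\ell)\log m+7(\ell+2).$$
Theorem 3 applies with $s=\lfloor\sigma\log n\rfloor\le\sigma h$, and $n=O\big(m^{(1+1/\ell)/(1-(\ell+2)\sigma)}\big)$. Hence
$$\tau(\sigma)\ge\alpha\big(1-(\ell+2)\sigma\big)\Big(1-\frac1{\ell+1}\Big)\ge\alpha(1-4\sqrt\sigma).$$
For large $n$, an algorithm with slack $o(\log n)$, including slack 0, achieves slack $\lfloor\sigma\log n\rfloor$ for every fixed $\sigma>0$. Letting $\sigma\to0$ completes the proof. □

## 6 Compressive Sensing Recovery

A slack projection can replace the exact projection in model-based iterative hard thresholding [BD09, BCDH10], with no separate head oracle. We include the standard argument to record the parameters. Given $y=Ax+e$, start from $x^{(0)}=0$ and iterate
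$$z=x^{(i)}+A^T(y-Ax^{(i)}),\qquad x^{(i+1)}=z_\Omega,$$
where $\Omega$ is an $s$-slack projection for the weights $z_v^2$.

**Corollary 2.** *Let $x$ be supported on a rooted subtree with $k$ nodes. Suppose that $\big|\|A\xi\|_2^2-\|\xi\|_2^2\big|\le\frac14\|\xi\|_2^2$ for all $\xi$ supported on a rooted subtree with at most $3k+2s$ nodes. Then*
$$\|x-x^{(i)}\|_2\le2^{-i}\|x\|_2+5\|e\|_2 .$$
*For $s=\lfloor\log n\rfloor$, an iteration takes $O(n)$ time plus one multiplication with each of $A$ and $A^T$.*

*Proof.* Let $d_i=x^{(i)}-x$. The projection guarantee gives $\|z-x^{(i+1)}\|_2\le\|z-x\|_2$. Expanding the squares yields
$$\|d_{i+1}\|_2^2\le2\langle z-x,d_{i+1}\rangle=2\langle(I-A^TA)d_i,d_{i+1}\rangle+2\langle e,Ad_{i+1}\rangle .$$
Both $d_i$ and $d_{i+1}$ are supported on one rooted subtree with at most $3k+2s$ nodes. Hence $\|d_{i+1}\|_2\le\frac12\|d_i\|_2+\sqrt5\,\|e\|_2$, and the bound follows by induction. □

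For $s=O(k)$, matrices with this property and $O(k)$ rows are given in [BCDH10, HIS14].

## A Finding a critical multiplier

*Proof of Lemma 2.* We use the contraction rules and the potential function of [CE06], with a different test for the multiplier.

Add a dummy root of size and weight zero that belongs to every solution. We maintain an open interval $(\lambda^-,\lambda^+)$ containing all critical values, initially $\mathbb R$. We also maintain a tree of *clusters*, initially single nodes. A non-root cluster is *heavy* if its density is at least $\lambda^+$, *light* if its density is at most $\lambda^-$, and *undecided* otherwise. There are three rules:

1. Merge a heavy cluster into its parent.
2. Delete a light cluster with no child.
3. Merge a light cluster with its child if it has exactly one.

For $\lambda\in(\lambda^-,\lambda^+)$, heavy clusters contribute positively to the Lagrangian objective and light clusters contribute negatively. So a maximizer contains a heavy cluster whenever it contains the parent, and it contains a light cluster only together with a child. Thus the rules preserve the set of maximizers for every such $\lambda$.

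One post-order pass applies the rules exhaustively. At each cluster, absorb its heavy children, apply rule 3 as long as possible, and then check rule 2. With linked child lists, this takes time linear in the number of clusters. Afterwards, every non-root cluster with at most one child is undecided. Hence at least half of the non-root clusters are undecided.

If only the root cluster remains, it is the unique maximizer at every critical value, and we return it as both $L_\lambda$ and $U_\lambda$. Otherwise let $\lambda\ge0$ be the median density of the undecided clusters. Compute $L_\lambda$ and $U_\lambda$ by dynamic programming on the cluster tree. If $\lambda$ is critical, return them. If $|L_\lambda|>\kappa$, set $\lambda^-=\lambda$. If $|U_\lambda|<\kappa$, set $\lambda^+=\lambda$. By the convexity of $b$, the interval still contains all critical values, and we start another round.

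Let $\Phi$ be the number of non-root clusters plus the number of undecided clusters. No rule increases $\Phi$. After the pass, at least $\Phi/3$ clusters are undecided, and the test decides at least half of them. Each round therefore takes $O(\Phi)$ time and multiplies $\Phi$ by at most $5/6$. The total time is $O(n)$. □

## B Computing the tables

*Proof of Lemma 6.* At a lower node, each table is empty or a single interval, and it can be computed in $O(|G|^2)$ time. Let $v$ be an upper node, and write $\varepsilon=\varepsilon_v$ and $Y=Y_v(g)$. We may assume that $Y$ is nonempty.

*Number of components.* The endpoints of $Y$ have exact witnesses, so $Y\subseteq[b_v-h-1,\ b_v+n]$. Across a gap that violates (3), the quantity $1+y-\min Y$ grows by a factor of at least $1+\varepsilon/2$. So $\operatorname{fill}_\varepsilon(Y)$ has $O(\varepsilon^{-1}\log(n+1))=\widetilde O(t_v)$ components.

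*Reduction to one sum.* The operator $\operatorname{fill}_\varepsilon$ is monotone under inclusion, idempotent, and commutes with translations. Hence
$$Y\subseteq Y'\subseteq\operatorname{fill}_\varepsilon(Y)\quad\text{implies}\quad\operatorname{fill}_\varepsilon(Y')=\operatorname{fill}_\varepsilon(Y).$$
It therefore suffices to find, for each admissible pair of nonempty child tables $P$ and $Q$, a union $Z$ of $\widetilde O(1/\varepsilon)$ intervals with
$$P+Q\subseteq Z\subseteq\operatorname{fill}_\varepsilon(P+Q). \tag{5}$$
We then let $Y'$ be the union of the sets $w_v+Z$, together with $0$ if $b_v\le g$, and compute $\operatorname{fill}_\varepsilon(Y')$ by sorting.

*One sum.* We use the rasterization of [BN21] at each dyadic scale. Translate so that $\min P=\min Q=0$. Let $R$ run through $1,2,4,\dots$, up to the first value that is at least $\max(P+Q)$. Cover $[0,R]$ by $4/\varepsilon$ consecutive closed cells of length $\Delta=\varepsilon R/4$, numbered from 0.

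Let $p_i^-$ and $p_i^+$ be the least and greatest points of $P$ in cell $i$, and define $q_j^\pm$ in the same way for $Q$. Two convolutions give
$$c_l^-=\min_{i+j=l}(p_i^-+q_j^-),\qquad c_l^+=\max_{i+j=l}(p_i^++q_j^+),$$
where empty cells are excluded by sentinel entries of large magnitude. Each interval $[c_l^-,c_l^+]$ has both ends in $P+Q$ and length at most $2\Delta=\varepsilon R/2$. Together these intervals cover $(P+Q)\cap[0,R]$.

Keep such an interval if $R=1$ or $c_l^+\ge R/2$, and let $Z$ be the union of all kept intervals. Every kept interval satisfies (3), which gives the second inclusion in (5). A point $y\in P+Q$ lies in a kept interval at the least scale $R\ge y$, which gives the first. There are $O(\log n)$ scales and $O(|G|^2)$ pairs, so the stated bounds follow.

Finally, suppose that the input weights are integers of magnitude $n^{O(1)}$. After division by $\lambda$, every endpoint is a multiple of $1/w(U\setminus L)$, where $w$ denotes the input weights. Every cell boundary is a multiple of $\varepsilon/4$, and $4/\varepsilon$ is an integer of size $O(n)$. So the entries of each convolution can be scaled to integers of magnitude $n^{O(1)}$. □
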